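\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\begin{document}
\title{On the Optimality of Joint Decoding in MIMO Interference Channels:
An Exact Condition Above a Sharp SNR Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shang, Chen, Kramer and Poor showed that joint decoding achieves the capacity
region of the two-user Gaussian MIMO interference channel if each cross-link
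Gram matrix dominates the corresponding direct-link Gram matrix. We study how
far this ordering can be relaxed under power constraints. Consider a point of
the joint decoding region at which both rates are positive and below the rates
that the cross links support. Suppose that every eigenmode of both direct links
has signal-to-noise ratio (SNR) at least $P_*\approx3.92$ there. We prove that
the point is on the boundary of the capacity region if and only if it has
Lagrange multipliers that satisfy two linear matrix inequalities. Necessity
holds at every SNR. For sufficiency, no smaller constant can replace $P_*$.
As a consequence, joint decoding achieves a non-rectangular capacity region on
open sets of channels whose cross links are weaker than the direct links, by any
prescribed factor, in all dimensions but one.
\end{abstract}

\section{Introduction}

In an interference channel (IC), each of two transmitters disturbs the receiver
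of the other. The first capacity results concern channels on which both
receivers may as well decode both messages. Carleial \cite{Car} treated very
strong interference. Han and Kobayashi \cite{HK} and Sato \cite{Sato} treated the
scalar Gaussian IC with strong interference, in which each transmitter is heard
at least as well by the other receiver as by its own.

We consider the real multiple-input multiple-output (MIMO) IC
\begin{equation}\label{model}
y_1=H_1x_1+H_2x_2+z_1,\qquad y_2=H_3x_1+H_4x_2+z_2 .
\end{equation}
The noises are standard Gaussian vectors, user $i$ has an average block power
constraint $P_i>0$, and the matrices may have any compatible sizes.
Vishwanath and Jafar \cite{VJ} extended the strong interference result to
transmitters with one antenna. Shang, Chen, Kramer and Poor
\cite[Theorems 4 and 7]{SCKP} proved that joint decoding achieves the sum-rate
capacity and the capacity region when
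\begin{equation}\label{order}
H_2^TH_2\succeq H_4^TH_4,\qquad H_3^TH_3\succeq H_1^TH_1 .
\end{equation}
Their invertibility assumptions were removed in \cite{SCKP10}.

Shang and Poor \cite{SP} observed that (\ref{order}) is not necessary. They
called the interference \emph{generally strong} whenever joint decoding is
optimal, and they gave sufficient conditions for this. To match an active
sum-rate bound, these conditions require the ordering to hold on the range of
the optimal input covariance matrix \cite[(43), (44)]{SP}. For nonsingular
covariance matrices they therefore return to (\ref{order}).

In this paper we give a necessary condition and a matching converse. The
necessary condition comes from adding small private layers to the joint decoding
scheme, and it applies when the interference is decodable. It differs from
(\ref{order}) by two positive semi-definite terms, which measure what a private
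layer costs the other user and what it costs in power. The converse shows that
if no small Gaussian private layer helps, then no code of any kind helps,
provided that all direct-link eigenmodes have SNR at least $P_*\approx3.92$. An
example shows that this constant is the best possible. Such a passage from local
to global optimality is not automatic, since Gaussian Han--Kobayashi coding is
suboptimal in general \cite{Wyd}.

The converse needs the exact rate that a receiver loses to interference which it
cannot decode. Bounds on this loss were given by Polyanskiy and Wu \cite{PW} and
by Gohari and Nair \cite{GN} for scalar channels. We bound it through the Fisher
information of the interference. The functional involved was isolated by Liu
\cite{Liu} as a limit of one studied in \cite{CNNW}. He showed that under a fixed
power constraint its Gaussian stationary point is not optimal at low SNR, and he
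left global optimality at higher SNR open. Our analysis of its maximizers follows
the variational approach to logarithmic Sobolev inequalities \cite{Rot}. Entropy
comparisons along a path were recently used for noisy interference by Tan and
Jafar \cite{TJ}. The example for the threshold uses Costa's bursts \cite{Cos},
whose competition with small private layers was studied by Costa and Nair
\cite{CN}.

Section II states the results and Section III proves them. Section IV contains a
numerical example and Section V concludes. Two entropy inequalities are proved in
the Appendix. We use the following notation.
\begin{itemize}
\item $A\succeq B$ means that $A-B$ is positive semi-definite, $|A|$ is a
determinant, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.
\item $h(\cdot)$ is differential entropy, and logarithms are natural.
\item If $s$ has density $p$, then $\rho_s=\nabla\log p(s)$ is its score and
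$J(s)=\E\|\rho_s\|^2$ is its Fisher information.
\item $q_*=0.7968\ldots$ is the positive zero of $\gamma(q)=-\log(1-q)-2q$, and
$P_*=q_*/(1-q_*)=3.9215\ldots$, or about $5.93$ dB. Note that $\gamma<0$ on
$(0,q_*)$.
\end{itemize}

\section{Main Results}

For input covariance matrices $S=(S_1,S_2)$ put
\begin{align*}
V_1&=I+H_1S_1H_1^T+H_2S_2H_2^T,& V_2&=I+H_3S_1H_3^T+H_4S_2H_4^T,\\
Q_1&=I-(I+H_1S_1H_1^T)^{-1},& Q_2&=I-(I+H_4S_2H_4^T)^{-1},
\end{align*}
and let $g_i=-\frac12\log|I-Q_i|$ and $f_i=\frac12\log|V_i|$. The \emph{joint
decoding region} $\cD$ consists of the nonnegative pairs $R=(R_1,R_2)$ such that,
for some $S$,
\begin{equation}\label{jd}
R_i\le g_i,\qquad R_1+R_2\le f_i,\qquad \tr S_i\le P_i,\qquad S_i\succeq0,
\qquad i=1,2 .
\end{equation}
It is convex, and it is contained in the capacity region $\cC$ for every channel
\cite[Lemma 3]{SP}. Under (\ref{order}) the two regions are equal.

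An \emph{operating point} is a solution $(R,S)$ of (\ref{jd}) with $R_1,R_2>0$.
A \emph{multiplier} for it is a choice of nonnegative numbers
$\alpha_i,\beta_i,\lambda_i$, attached to the first three inequalities in
(\ref{jd}) respectively, with two properties. First, each number is zero if its
inequality is strict. Second, the matrices
\begin{align*}
\Omega_1&=\lambda_1I-\alpha_1H_1^T(I-Q_1)H_1-\beta_1H_1^TV_1^{-1}H_1-\beta_2H_3^TV_2^{-1}H_3,\\
\Omega_2&=\lambda_2I-\alpha_2H_4^T(I-Q_2)H_4-\beta_1H_2^TV_1^{-1}H_2-\beta_2H_4^TV_2^{-1}H_4
\end{align*}
satisfy $\Omega_i\succeq0$ and $\Omega_iS_i=0$. The \emph{weights} of the
multiplier are $\mu_i=\alpha_i+\beta_1+\beta_2$, and we require $\mu\ne0$. These
are the Karush--Kuhn--Tucker (KKT) conditions of a convex program. Hence $R$
maximizes $\mu_1R_1+\mu_2R_2$ over $\cD$ exactly when a multiplier with weights
$\mu$ exists.

The conditions that replace (\ref{order}) are
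\begin{align}
\beta_1(H_4^TH_4-H_2^TH_2)&\preceq\alpha_1H_2^TQ_1H_2+\Omega_2,\label{C1}\\
\beta_2(H_1^TH_1-H_3^TH_3)&\preceq\alpha_2H_3^TQ_2H_3+\Omega_1.\label{C2}
\end{align}

\begin{theorem}\label{nec}
Let $(R,S)$ be an operating point at which the interference is decodable, that is,
\begin{equation}\label{dec}
R_1<\tfrac12\log|I+H_3S_1H_3^T|,\qquad R_2<\tfrac12\log|I+H_2S_2H_2^T| .
\end{equation}
If $R$ maximizes $\mu_1R_1+\mu_2R_2$ over $\cC$ for a nonzero $\mu\ge0$, then some
multiplier with weights $\mu$ satisfies (\ref{C1}) and (\ref{C2}).
\end{theorem}

\begin{theorem}\label{suf}
Let an operating point $(R,S)$ have a multiplier with weights $\mu$ that satisfies
(\ref{C1}) and (\ref{C2}). Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections
onto the ranges of $H_1$ and $H_4$. If
\begin{equation}\label{snr}
H_1S_1H_1^T\succeq P_*\Pi_1,\qquad H_4S_2H_4^T\succeq P_*\Pi_2,
\end{equation}
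then $R$ maximizes $\mu_1R_1+\mu_2R_2$ over $\cC$. The first condition in
(\ref{snr}) can be dropped if (\ref{C1}) holds without the term
$\alpha_1H_2^TQ_1H_2$. The same is true of the second condition and (\ref{C2}).
\end{theorem}

Since $\cC$ is convex, the two theorems combine as follows.

\begin{corollary}\label{iff}
At an operating point that satisfies (\ref{dec}) and (\ref{snr}), $R$ is on the
boundary of $\cC$ if and only if some multiplier satisfies (\ref{C1}) and
(\ref{C2}). Moreover, $R_1+R_2$ is the sum-rate capacity if and only if some
multiplier with weights $(1,1)$ does so.
\end{corollary}

\emph{Remark 1:} The ordering (\ref{order}) makes the left sides of (\ref{C1})
and (\ref{C2}) negative semi-definite. So the last part of Theorem \ref{suf}
recovers the converse of \cite[Theorems 4 and 7]{SCKP} at every SNR. If $S_2$ is
nonsingular and $\beta_1>0$, then $\Omega_2=0$ and (\ref{C1}) reads
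\[
H_4^TH_4\preceq H_2^T\Big(I+\frac{\alpha_1}{\beta_1}Q_1\Big)H_2 .
\]
Thus the ordering cannot be relaxed at all when $\alpha_1=0$. It can be relaxed
when the power allocation trades a single-user bound against a sum-rate bound.

\emph{Remark 2:} At a given operating point all the conditions are linear in the
multiplier, so the test in Corollary \ref{iff} is a semi-definite feasibility
problem in six variables.

\emph{Remark 3:} If $H_1$ and $H_4$ have rank one, as for receivers with one
antenna, then (\ref{snr}) holds whenever both rates are at least $q_*$ nats, or
$1.15$ bits.

\begin{theorem}\label{sharp}
Theorem \ref{suf} and Corollary \ref{iff} become false if $P_*$ is replaced by any
$d\in(0,P_*)$. They then fail for the sum rate of a channel with invertible
diagonal $2\times2$ matrices.
\end{theorem}

The last theorem shows how far from (\ref{order}) a channel can be while the whole
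region of \cite[Theorem 7]{SCKP} remains its capacity region.

\begin{theorem}\label{open}
Let $t\ge2$, $0<\epsilon<1$ and $P_1=P_2=4t$. There is a nonempty open set of
quadruples of invertible $t\times t$ matrices on which the following hold.
\begin{enumerate}
\item $\cC=\cD$, and this region is not a rectangle.
\item Every Pareto-optimal point of $\cD$ uses nonsingular $S_1$ and $S_2$.
\item $\|H_2v\|\le\epsilon\|H_4v\|$ and $\|H_3v\|\le\epsilon\|H_1v\|$ for all $v$
in a subspace of dimension $t-1$.
\end{enumerate}
\end{theorem}

These channels have neither strong nor very strong interference. The ordering
also fails on the range of the optimal covariance matrices, where \cite{SP}
requires it.

\section{Proof of the Main Results}

\subsection{Preliminaries}

We use the superposition form of the Han--Kobayashi region.

\begin{lemma}[\cite{CMGE}]\label{hk}
Let $(u_1,x_1)$ and $(u_2,x_2)$ be independent and meet the power constraints.
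The rates $R_i=r_i+r_i^c$ are achievable if $r_i,r_i^c\ge0$ and, for
$\{i,j\}=\{1,2\}$,
\begin{align*}
r_i&\le I(x_i;y_i|u_1,u_2),& R_i&\le I(x_i;y_i|u_j),\\
r_i+r_j^c&\le I(x_i,u_j;y_i|u_i),& R_i+r_j^c&\le I(x_i,u_j;y_i).
\end{align*}
The right sides and the powers may be averaged over a time-sharing variable.
\end{lemma}

The next two lemmas are proved in the Appendix. All random vectors in them have
finite second moments.

\begin{lemma}\label{fisher}
Let $x$ and $s$ be independent random vectors in $\mathbb R^m$ with
$J(s)<\infty$. Then
\[
2h(x+s)-2h(s)\le J(s)+q_*(1-q_*)\,\E\|x\|^2 .
\]
\end{lemma}

\begin{lemma}\label{loss}
Let $A\succeq0$ have all its nonzero eigenvalues at least $P_*$, and put
$Q=I-(I+A)^{-1}$. Let $x,v,z$ be independent, with $z$ standard Gaussian and $x$
taking values in the range of $A$. Then
\[
2I(x;x+v+z)\le\log|I+A|+\tr\big[(I-Q)(\Cov(x)-A)\big]
-\tr\big[Q\,\E\Cov(v|v+z)\big].
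\]
\end{lemma}

The first two terms are the tangent bound for a channel without interference.
The last term is the loss caused by the part of $v$ that cannot be estimated.

We also need a family of diagonal channels with known multipliers.

\begin{lemma}\label{family}
Let $\alpha,\beta>0$ with $\alpha+\beta=1$. Let $c_k,d_k,e_k>0$, $k=1,2$, satisfy
\begin{equation}\label{kink}
\prod_k(1+d_k+c_k)=\prod_k(1+d_k)(1+e_k),\qquad
\frac{c_1}{1+d_1}\ne\frac{c_2}{1+d_2}.
\end{equation}
Put
\[
p_k=\frac{\alpha d_k}{1+d_k}+\frac{\beta d_k}{1+d_k+c_k},\qquad
p_k'=\frac{\alpha e_k}{1+e_k}+\frac{\beta c_k}{1+d_k+c_k}.
\]
Take $S_1=\diag(p_k)$, $S_2=\diag(p_k')$, $P_i=\tr S_i$,
\[
H_1=\diag\big(\sqrt{d_k/p_k}\big),\quad H_2=\diag\big(\sqrt{c_k/p_k'}\big),\quad
H_4=\diag\big(\sqrt{e_k/p_k'}\big),
\]
and let $H_3$ be a sufficiently large multiple of $I$. Then $R=(g_1,g_2)$ gives an
operating point that satisfies (\ref{dec}). Its only multiplier with weights
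$(1,1)$ is $\alpha_1=\alpha_2=\alpha$, $\beta_1=\beta$, $\beta_2=0$,
$\lambda_1=\lambda_2=1$. For this multiplier, (\ref{C1}) and (\ref{C2}) are
equivalent to
\begin{equation}\label{Cdiag}
\beta(e_k-c_k)\le\frac{\alpha c_kd_k}{1+d_k},\qquad k=1,2 .
\end{equation}
\end{lemma}

\emph{Proof:} By (\ref{kink}), $f_1=g_1+g_2$. Hence
$R_2=\frac12\sum_k\log(1+c_k/(1+d_k))$, which gives the second part of
(\ref{dec}). A large $H_3$ gives the first part and $f_2>f_1$.

Any multiplier with weights $(1,1)$ therefore has $\beta_2=0$ and
$\alpha_1=\alpha_2=1-\beta_1$. It has $\Omega_1=\Omega_2=0$ because $S_1,S_2$ are
nonsingular. The vectors $(d_k/(1+d_k))_k$ and $(d_k/(1+d_k+c_k))_k$ are linearly
independent by (\ref{kink}), so $\Omega_1=0$ is equivalent to
$(\alpha_1,\beta_1)=\lambda_1(\alpha,\beta)$. This forces $\lambda_1=1$, and then
$\Omega_2=0$ is equivalent to $\lambda_2=1$. Substitution gives (\ref{Cdiag}).
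\hfill$\square$

\subsection{Proof of Theorem \ref{nec}}

Let $x_i$ be the sum of a Gaussian vector $u_i$ with covariance $L_i$ and an
independent Gaussian vector with covariance $K_i$. Put $N_1=I+H_2K_2H_2^T$ and
$N_2=I+H_3K_1H_3^T$. In Lemma \ref{hk} choose the largest private rates,
\[
r_1=\frac12\log\frac{|N_1+H_1K_1H_1^T|}{|N_1|},\qquad
r_2=\frac12\log\frac{|N_2+H_4K_2H_4^T|}{|N_2|}.
\]
Consider total rates $R'$ and matrices $(L,K)$ near $(R,S,0)$. The common rates
$R_i'-r_i$ are positive there, and the constraints on $r_i+r_j^c$ hold by
(\ref{dec}). The remaining constraints at receiver 1 are
\begin{align}
R_1'&\le\hat g_1:=\frac12\log\frac{|N_1+H_1(L_1+K_1)H_1^T|}{|N_1|},\label{gh}\\
R_1'+R_2'&\le\hat f_1:=f_1(L+K)-\frac12\log|N_1|+r_2 .\label{fh}
\end{align}
Those at receiver 2, with right sides $\hat g_2$ and $\hat f_2$, are symmetric.

By hypothesis, $(R,S,0)$ is a local maximizer of $\mu_1R_1'+\mu_2R_2'$ subject to
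these four constraints, $L_i,K_i\succeq0$ and $\tr(L_i+K_i)\le P_i$. Move
$(L_i,K_i)$ towards a positive definite pair of total trace less than $P_i$, and
lower both rates fast enough. This makes every constraint strict to first order.
So Robinson's constraint qualification holds, and KKT multipliers exist
\cite[Chapter 3]{BS}.

Call them $\alpha_i$, $\beta_i$ and $\lambda_i/2$. Stationarity in $R'$ gives the
weights $\mu$. The rest of the Lagrangian is
\begin{equation}\label{lag}
\sum_i\Big[\alpha_i\hat g_i+\beta_i\hat f_i-\frac{\lambda_i}2\tr(L_i+K_i)\Big].
\end{equation}
At $(S,0)$ its gradient in $L_i$ is $-\Omega_i/2$. Hence $\Omega_i\succeq0$ and
$\Omega_iS_i=0$, and we have a multiplier in the sense of Section II. Since $r_1$
vanishes identically when $K_1=0$, the gradient in $K_2$ is
\[
\tfrac12\big[-\Omega_2-\alpha_1H_2^TQ_1H_2+\beta_1(H_4^TH_4-H_2^TH_2)\big].
\]
It must be negative semi-definite, which is (\ref{C1}). The gradient in $K_1$
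gives (\ref{C2}).

\subsection{Proof of Theorem \ref{suf}}

Take a reliable sequence of codes with rates $R'$ and block length $n$. A channel
matrix applied to a block acts on each channel use. Put
\[
\Sigma_i=\frac1n\sum_{j=1}^n\Cov(x_{i,j}),\qquad
M_2=\frac1n\sum_{j=1}^n\E\Cov(x_{2,j}\,|\,H_2x_2^n+z_1^n),
\]
and define $M_1$ in the same way from $H_3x_1^n+z_2^n$. Then
$0\preceq M_i\preceq\Sigma_i$ and $\tr\Sigma_i\le P_i$.

Apply Lemma \ref{loss} to $x=H_1x_1^n$ and $v=H_2x_2^n$, with
$A=I_n\otimes H_1S_1H_1^T$. Its hypotheses hold by (\ref{snr}). With Fano's
inequality we get
\begin{equation}\label{single}
R_1'\le g_1+\tfrac12\tr\big[H_1^T(I-Q_1)H_1(\Sigma_1-S_1)\big]
-\tfrac12\tr\big[H_2^TQ_1H_2M_2\big]+o(1).
\end{equation}

For the sum rate, Fano's inequality and the chain rule give
\begin{align*}
n(R_1'+R_2')-o(n)&\le I(x_1^n;y_1^n)+I(x_2^n;y_2^n|x_1^n)\\
&=I(x_1^n,x_2^n;y_1^n)+I(x_2^n;H_4x_2^n+z_2^n)-I(x_2^n;H_2x_2^n+z_1^n).
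\end{align*}
The first term is at most $nf_1(\Sigma)$, and the concave function $f_1$ lies
below its tangent at $S$.

Suppose $\beta_1>0$ and let $B=(\alpha_1H_2^TQ_1H_2+\Omega_2)/\beta_1\succeq0$. By
(\ref{C1}), $H_4^TH_4\preceq H_2^TH_2+B$. So $H_4x_2^n+z_2^n$ is a stochastically
degraded version of the pair $(H_2x_2^n+z_1^n,\;B^{1/2}x_2^n+\tilde z^n)$, where
$\tilde z^n$ is independent standard Gaussian noise. The difference of the last
two terms above is therefore at most
\[
I\big(x_2^n;B^{1/2}x_2^n+\tilde z^n\,\big|\,H_2x_2^n+z_1^n\big)\le\frac n2\tr(BM_2).
\]
Here we used the Gaussian bound on conditional entropy and $\log|I+X|\le\tr X$.
Thus
\begin{align}
\beta_1(R_1'+R_2')\le{}&\beta_1f_1+\frac{\beta_1}2
\tr\big[H_1^TV_1^{-1}H_1(\Sigma_1-S_1)\big]
+\frac{\beta_1}2\tr\big[H_2^TV_1^{-1}H_2(\Sigma_2-S_2)\big]\nonumber\\
&+\tfrac12\tr\big[(\alpha_1H_2^TQ_1H_2+\Omega_2)M_2\big]+o(1).\label{sum}
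\end{align}
This is also true when $\beta_1=0$.

Add $\alpha_1$ times (\ref{single}), the bound (\ref{sum}), and their two
counterparts for receiver 2. The terms that contain both a $Q_i$ and an $M_j$
cancel. By complementary slackness,
$\sum_i(\alpha_ig_i+\beta_if_i)=\sum_i\mu_iR_i$. Hence
\begin{align*}
\sum_i\mu_i(R_i'-R_i)&\le\frac12\sum_i\Big(\tr\big[(\lambda_iI-\Omega_i)(\Sigma_i-S_i)\big]
+\tr(\Omega_iM_i)\Big)+o(1)\\
&=\frac12\sum_i\Big(\lambda_i(\tr\Sigma_i-P_i)-\tr\big[\Omega_i(\Sigma_i-M_i)\big]\Big)+o(1)
\le o(1).
\end{align*}
This proves the main claim.

Without its term in $M_2$, (\ref{single}) follows at every SNR from
$I(x_1^n;y_1^n)\le ng_1(\Sigma_1)$. Using this version and $B=\Omega_2/\beta_1$
proves the last part of the theorem.

\subsection{Proof of Theorem \ref{sharp}}

Let $q=d/(1+d)$. Since $q<q_*$, we have $\log(1+d)<2q$. Choose $\kappa>0$ so small
that
\begin{equation}\label{kappa}
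q+\frac{\log(1+\kappa q)}\kappa>\log(1+d).
\end{equation}
In Lemma \ref{family} take
\[
\alpha/\beta=\kappa,\quad d_1=e_1=4,\quad d_2=d,\quad c_2=c,\quad e_2=c(1+\kappa q),
\]
and determine $c_1$ from the equality in (\ref{kink}). As $c\to\infty$, we have
$5+c_1\to25(1+d)(1+\kappa q)$. So for large $c$ both (\ref{kink}) and
(\ref{Cdiag}) hold, and (\ref{snr}) holds with $d$ in place of $P_*$.

Suppose that $R_1+R_2$ is the sum-rate capacity. Enlarge the scheme in the proof
of Theorem \ref{nec} by using, for a fraction $\tau\ge0$ of the time, the fixed
covariances
\[
L_1=\diag(p_1,0),\quad K_1=0,\quad L_2=\diag(p_1',0),\quad K_2=\diag(0,p_2').
\]
During this burst user 1 leaves the second antenna, and user 2 sends only private
information on it.

The original point, with $\tau=0$, is a local maximizer of the enlarged problem,
and the KKT conditions hold as before. The multiplier must be the unique one of
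Lemma \ref{family}. The condition for $\tau$ says that (\ref{lag}) is no larger at
the burst than at $(S,0)$. By (\ref{gh}) and (\ref{fh}), twice the difference is
\[
-\alpha\log(1+d)+\beta\log\frac{1+e_2}{1+d+c}+p_2 .
\]
As $c\to\infty$ this tends to
$\alpha\big[q+\kappa^{-1}\log(1+\kappa q)-\log(1+d)\big]$, which is positive by
(\ref{kappa}). For large $c$ this is a contradiction.

\subsection{Proof of Theorem \ref{open}}

Let $\delta=\epsilon/2$, and define $c>\delta^2$ by
$(5+4c)(5+4\delta^2)^{t-1}=5^{2t}$. Consider the base channel
\[
H_1=H_4=I,\qquad H_2=\diag(\sqrt c,\delta,\dots,\delta),\qquad
H_3=\diag(\sqrt{2c},\delta,\dots,\delta).
\]
For channels near it, let $C_i$ be the single-user capacities and let $S^w$ be the
unique pair of water-filling matrices. Put $\zeta=C_1+C_2-f_1(S^w)$. These
quantities are continuous in the channel. At the base channel $S^w=(4I,4I)$,
$\zeta=0$ and $f_2(S^w)>C_1+C_2$.

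Our set consists of the channels with $\zeta>0$ in a small open neighborhood of
the base channel. It is nonempty, as one sees by lowering the first entry of
$H_2$. Property 3 holds on it. Also $(C_1,C_2)\notin\cD$, while $(C_1-\zeta,C_2)$
and $(C_1,C_2-\zeta)$ belong to $\cD$. So $\cD$ is not a rectangle, and every
Pareto-optimal point has $R_i\ge C_i-\zeta$.

It follows that the covariance matrices of all Pareto-optimal points tend
uniformly to $(4I,4I)$ as the neighborhood shrinks. Since $4>P_*$, this gives
property 2 and (\ref{snr}). It also gives $\Omega_1=\Omega_2=0$ and $\beta_2=0$
for every multiplier, so (\ref{C2}) holds.

Take positive weights, a maximizer over $\cD$, and a multiplier scaled so that
$\mu_1=\alpha_1+\beta_1=1$. The equation $\Omega_1=0$ says that
\[
\alpha_1H_1^T(I-Q_1)H_1+\beta_1H_1^TV_1^{-1}H_1
\]
is a multiple of $I$. As the neighborhood shrinks, $H_1^T(I-Q_1)H_1$ tends to
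$I/5$, while $H_1^TV_1^{-1}H_1$ tends to a matrix that is not a multiple of $I$.
Hence $\beta_1\to0$, uniformly in the weights. The left side of (\ref{C1}) then
tends to zero, and the right side tends to $\frac45H_2^TH_2\succ0$.

In a small enough neighborhood, Theorem \ref{suf} thus applies for all positive
weights. Therefore $\cC=\cD$.

\section{Numerical Result}

In Lemma \ref{family} take
\[
(d_1,d_2)=(7,7),\qquad(e_1,e_2)=(7,15),\qquad(c_1,c_2)=(504,8).
\]
Both products in (\ref{kink}) equal $8192$. We obtain a family of channels indexed
by $\beta\in(0,1)$, and on each of them the largest joint decoding sum rate is
$6.5$ bits. On the second antenna the cross power gain of user 2 is $8/15$ of its
direct gain, so (\ref{order}) fails. The matrix $S_1$ is not the water-filling
matrix, so the single-user capacities add up to more than $6.5$ bits.

Condition (\ref{snr}) holds, and (\ref{Cdiag}) reduces to $7\beta\le7\alpha$. By
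Corollary \ref{iff}, the sum-rate capacity is exactly $6.5$ bits for
$\beta\le\frac12$ and is strictly larger for $\beta>\frac12$.

\section{Conclusion}

At operating points with decodable interference and direct-link SNR at least $P_*$
in every eigenmode, conditions (\ref{C1}) and (\ref{C2}) decide whether joint
decoding is optimal for the MIMO IC. Below $P_*$ they remain necessary, but bursts
can defeat joint decoding even when they hold. We have not obtained an exact
criterion in that range, or at points where (\ref{dec}) fails.

\section*{Appendix}
\setcounter{subsection}{0}

We use some standard facts \cite{Sta,Bla}. If $y=x+s$ with independent summands,
then $\rho_y=\E[\rho_s|y]$ and $1/J(y)\ge1/J(x)+1/J(s)$. Adding Gaussian noise to
coordinate $i$ of $y$ raises $2h(y)$ at the rate $\E\rho_{y,i}^2$ per unit variance
(de Bruijn's identity). Suppose also that $s$ contains an independent nonsingular
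Gaussian summand. Then the log density of $y$ grows at most quadratically and its
gradient at most linearly \cite{PW}. This justifies differentiating $h(y)$ under
the integral. In particular, the derivative of $h(\Lambda x+s)$ along a curve of
matrices $\Lambda$ is $-\E[\rho^T\Lambda'x]$, where $\rho$ is the score of
$\Lambda x+s$.

\subsection{Proof of Lemma \ref{fisher}}

We embed the inequality in a family of variational problems. Let $N,b>0$ and
$0\le\varepsilon\le1$. Let $z\sim\mathcal N(0,NI)$ be independent of $(x,s)$. Write
$y=x+s+z$, $D=\E\|x\|^2$, $J=J(s)$ and
\[
\Phi=2h(y)-2h(s)-J-bD-\varepsilon\,\E\|s\|^2 .
\]
Let $U_\varepsilon(N,b)$ be the supremum of $\Phi$ over all pairs $(x,s)$ as in the
lemma. Steps 1--5 derive an inequality that every maximizer satisfies. Step 6
evaluates $U_0$ at one point, and Step 7 carries the bound along a curve to $N=0$.

\medskip\noindent\emph{1) Maximizers.}
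We have $h(y)-h(s+z)\le I(x;x+z)$. The Fisher information inequality and de
Bruijn's identity bound $h(s+z)-h(s)$. Together they give
\begin{equation}\label{coer}
\Phi\le m\log\Big(1+\frac D{mN}\Big)+m\log\Big(1+\frac{NJ}m\Big)
-J-bD-\varepsilon\,\E\|s\|^2 .
\end{equation}
So $U_0$ is finite, and $U_\varepsilon\uparrow U_0$ as $\varepsilon\downarrow0$. For
nearly optimal pairs, $D$ and $J$ are bounded uniformly in $\varepsilon$ and locally
uniformly in $(N,b)$. Since $\partial_N\Phi=J(y)\le m/N$ and $\partial_b\Phi=-D$,
each $U_\varepsilon$ is locally Lipschitz.

Let $\varepsilon>0$. Along a maximizing sequence $\E\|s\|^2$ is also bounded, so we
may assume that the laws of $x$ and $s$ converge weakly. The square roots of the
densities of $s$ and $y$ are bounded in the Sobolev space $H^1$. By Rellich's
theorem and the moment bounds, these densities converge in $L^1$. The Sobolev
inequality and the moment bounds make the entropy integrands uniformly integrable
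and tight, so both entropies converge. Fisher information and second moments are
lower semicontinuous. Hence a maximizer exists.

Fix a maximizer. Translation shows that $\E x=\E s=0$. Evaluating the functional
with parameter $\varepsilon/2$ at this pair gives
\begin{equation}\label{eta}
\eta:=\varepsilon(1+\E\|s\|^2)\le\varepsilon+2(U_{\varepsilon/2}-U_\varepsilon).
\end{equation}
The right side tends to zero with $\varepsilon$ and is locally bounded in $(N,b)$.
Constants in $O(\eta)$ below may depend on $m$. They are independent of
$\varepsilon$ and locally uniform in the other parameters.

\medskip\noindent\emph{2) The Euler--Lagrange equation.}
Let $p=u^2$ be the density of $s$, with $u\ge0$, so that $J=4\int\|\nabla u\|^2$.
Let $p_y$ be the density of $y$. The function $W(\sigma)=-\E\log p_y(\sigma+x+z)$
is smooth. Varying $u$ by test functions and renormalizing gives, weakly,
\[
-4\Delta u=\big(2W+2\log u^2-\varepsilon\|\sigma\|^2-\mathrm{const}\big)u .
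\]
The nonlinearity grows more slowly than any power greater than one, so elliptic
regularity gives $u\in C^2$. Locally, $\Delta u\le Cu+u\log(1/u)$ where $u$ is small.
V\'azquez's strong maximum principle \cite{Vaz} states that a nonzero solution
$u\ge0$ of $\Delta u\le F(u)$ is positive if $F$ is continuous and nondecreasing,
$F(0)=0$, and $\int_0(rF(r))^{-1/2}dr=\infty$. This applies here. So $u$ is positive,
and hence smooth.

Let $\rho=\nabla\log p$ and $\cL=-\Delta-\rho\cdot\nabla$. For a smooth positive
density on $\mathbb R^m$, the operator $\cL$ is essentially self-adjoint on
$C_c^\infty$ in $L^2(p)$ \cite[Section 3.2]{BGL}. Its domain thus contains every
smooth $g$ with $g,\cL g\in L^2(p)$. Its quadratic form is $\E\|\nabla g(s)\|^2$, and
its kernel consists of the constants. We let it act coordinatewise on vectors.

Divide the equation by $u$, use $4\Delta u/u=2\Delta\log p+\|\rho\|^2$, and take the
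gradient. With $\varphi(s)=-\nabla W(s)=\E[\rho_y|s]$ we obtain
\[
\cL\rho=\rho-\varphi-\varepsilon s .
\]
We also have $\cL s=-\rho$. All of $s,\rho,\varphi$ belong to $L^2(p)$. Therefore
\begin{equation}\label{phi}
\varphi=-j(\cL)s,\qquad j(\omega)=\omega(1-\omega)+\varepsilon .
\end{equation}

\medskip\noindent\emph{3) A spectral inequality.}
Sum the spectral measures of $\cL$ for the $m$ coordinate functions, and multiply
the sum by $\omega$. Call the result $\nu(d\omega)$. The coordinates are centered, so
their spectral measures have no atom at zero. Hence
\[
\int d\nu=m,\qquad\int\omega\,d\nu=J,\qquad\int\omega^{-1}d\nu=\E\|s\|^2 .
\]
From $\rho_y=\E[\rho_s|y]$ and (\ref{phi}),
\begin{equation}\label{Jy}
J(y)=\E[\varphi^T\rho]=\int j\,d\nu .
\end{equation}

Stationarity of $\Phi$ under scaling of $x$ gives $-\E[x^T\rho_y]=bD$. We also have
$-\E[z^T\rho_y]=NJ(y)$ and $-\E[s^T\rho_y]=\int(j/\omega)\,d\nu$. These three
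quantities add up to $-\E[y^T\rho_y]=m$. So
\begin{equation}\label{D}
bD=\int k\,d\nu,\qquad k(\omega)=1-\frac{j(\omega)}\omega-Nj(\omega).
\end{equation}

Consider three spaces of square-integrable random vectors: functions of $s$, scalar
multiples of $x$, and products of a matrix function of $s$ with $z$. They are
mutually orthogonal by independence. The projections of $\rho_y$ onto them are
$\varphi(s)$, $-bx$ and $\nabla\varphi(s)z$. The last one follows from the Gaussian
identity $\E[\rho_yz^T|s]=N\nabla\varphi(s)$. In particular
$\E\|\nabla\varphi\|^2=\int j^2d\nu$ is finite. Bessel's inequality gives
\[
\int j\,d\nu\ge\int\frac{j^2}\omega\,d\nu+b^2D+N\int j^2d\nu .
\]
By (\ref{D}) this is
\begin{equation}\label{bessel}
\int(j-b)\,k\,d\nu\ge0 .
\end{equation}

\medskip\noindent\emph{4) The support of $\nu$.}
Replace $p$ by $p(1+\tau g)$, where $g$ is a test function minus its mean. The second
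derivatives at $\tau=0$ of $h(y)$, $h(s)$ and $J$ are $-\E[(\E[g|y])^2]$, $-\E g^2$
and $2\E\|\nabla g\|^2$. Maximality gives
\begin{equation}\label{stab}
\E\Var(g(s)|y)\le\E\|\nabla g(s)\|^2 .
\end{equation}
By density this holds on the domain of $\cL$.

For a test function $f$, let $\xi=\cL f(s)-\nabla f(s)^Tz/N$. Integration by parts in
$s$ and in $z$ shows that $\E[\xi|y]=0$. Thus, with inner products in $L^2(p)$,
\[
\E\Var(g(s)|y)\ge2\E[g(s)\xi]-\E\xi^2
=2\langle g,\cL f\rangle-\langle\cL f,\cL f\rangle-\frac1N\langle f,\cL f\rangle .
\]
This also extends to the domain of $\cL$. Take $f=N(1+N\cL)^{-1}g$ and use
(\ref{stab}). We obtain $N\cL(1+N\cL)^{-1}\le\cL$. Every positive $\omega$ in the
spectrum therefore satisfies $\omega\ge1-1/N$. So $\nu$ is supported on $[a,\infty)$,
where
\[
a=\max(0,\,1-1/N).
\]

\medskip\noindent\emph{5) Reduction to a quadratic.}
From now on let $b=q(1-q)$ with $\frac12\le q<1$. At $\varepsilon=0$ the functions
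$j$ and $k$ become
\[
j_0(\omega)=\omega(1-\omega),\qquad
k_0(\omega)=\omega(1-N+N\omega)=(\omega-a)(N\omega+a'),
\]
where $a'=\max(0,1-N)$. Replacing $(j,k)$ by $(j_0,k_0)$ changes the integrands in
(\ref{Jy}), (\ref{D}) and (\ref{bessel}) by at most a constant times
$\varepsilon(1+\omega^{-1}+\omega^2)$. By (\ref{Jy}),
$\int\omega^2d\nu\le J+\varepsilon m$. So the integrals change by $O(\eta)$.

Since $b-j_0=(\omega-q)(\omega-1+q)$, (\ref{bessel}) becomes
\begin{equation}\label{quartic}
\int(\omega-a)(\omega-q)\,w(\omega)\,d\nu\le O(\eta),\qquad
w(\omega)=(\omega-1+q)(N\omega+a').
\end{equation}
The difference $w(\omega)-w(q)=(\omega-q)[N(\omega+2q-1)+a']$ has the sign of
$\omega-q$. By Step 4, the integrand in (\ref{quartic}) is therefore at least
$w(q)(\omega-a)(\omega-q)$ on the support of $\nu$. For $q>\frac12$ we have $w(q)>0$,
and so
\begin{equation}\label{quad}
\int(\omega-a)(\omega-q)\,d\nu\le O(\eta).
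\end{equation}

\medskip\noindent\emph{6) The point $N=2$, $q=\frac12$.}
Define
\[
\psi(N)=\max_{r\ge0}\,[\log(1+Nr)-r]=
\begin{cases}0,&N\le1,\\ \log N-1+1/N,&N\ge1.\end{cases}
\]
Note that $\psi'(N)=j_0(a)$.

At $N=2$ and $q=\frac12$ we have $a=\frac12$, and (\ref{quartic}) says that
$\int\omega(\omega-\frac12)^3d\nu\le O(\eta)$. The measure $\omega\,d\nu$ has bounded
mass $J$ and is supported on $[\frac12,\infty)$. H\"older's inequality gives
$\int k_0\,d\nu=2\int\omega(\omega-\frac12)\,d\nu\to0$ as $\varepsilon\to0$. By
(\ref{D}), $D\to0$. Then (\ref{coer}) gives
\begin{equation}\label{endpt}
U_0(2,\tfrac14)\le m\psi(2).
\end{equation}

\medskip\noindent\emph{7) Continuation.}
Put $\Gamma(q,N)=\gamma(q)+Nq(1-q)-\psi(N)$. Direct computation gives
\[
\partial_N\Gamma=b-j_0(a)=(q-a)(1-q-a),\qquad
\partial_q\Gamma=\frac{2q-1}b\,k_0(q),\qquad
\Gamma\Big(q,\frac1{1-q}\Big)=0 .
\]
Let $\frac12<q<q_*$. As a function of $N$, $\Gamma$ starts at $\gamma(q)<0$, increases
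up to $N=1/q$, and then decreases to zero at $N=1/(1-q)$. So it has a unique zero
$N(q)$ in $(0,1/q)$. This zero is a $C^1$ function of $q$, and $k_0(q)>0$ and
$b>j_0(a)$ there. We have $N(q)\to0$ as $q\uparrow q_*$. We also have $N(q)\to2$ as
$q\downarrow\frac12$, because $\Gamma(\frac12,N)<0$ for $N<2$.

Let $T_\varepsilon(q)=U_\varepsilon(N(q),q(1-q))-m\psi(N(q))$. For $\varepsilon>0$ and
almost every $q$, its derivative exists and can be computed with a maximizer held
fixed. By (\ref{Jy}), (\ref{D}) and $N'=-\partial_q\Gamma/\partial_N\Gamma$,
\begin{align*}
T_\varepsilon'(q)&=N'(q)\,[J(y)-mj_0(a)]+(2q-1)D\\
&=\frac{2q-1}b\int\Big[k_0(\omega)-k_0(q)\frac{j_0(\omega)-j_0(a)}{b-j_0(a)}\Big]d\nu
+O(\eta).
\end{align*}
The integrand is a quadratic in $\omega$ that vanishes at the distinct points $a$ and
$q$. Its leading coefficient is $N+k_0(q)/(b-j_0(a))>0$. By (\ref{quad}),
$T_\varepsilon'(q)\le O(\eta)$.

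Integrate over a compact subinterval of $(\frac12,q_*)$ and let $\varepsilon\to0$,
using (\ref{eta}) and dominated convergence. It follows that $T_0$ is nonincreasing.
By (\ref{endpt}) and continuity, $T_0\le0$ on $(\frac12,q_*)$.

For $q$ near $q_*$ we have $\psi(N(q))=0$. Since $h(x+s)\le h(x+s+z)$, every pair as
in the lemma then satisfies
\[
2h(x+s)-2h(s)\le J(s)+q(1-q)\,\E\|x\|^2 .
\]
Letting $q\uparrow q_*$ completes the proof.

\subsection{Proof of Lemma \ref{loss}}

Center $x$ and put $s=v+z$. First let $A$ be nonsingular. After a rotation,
$Q=\diag(\bar q_i)$ with $\bar q_i\ge q_*$. For $q_i\in[q_*,\bar q_i]$ define
$\tilde x$ by
\[
\tilde x_i=\frac{(1-\bar q_i)x_i+\sqrt{q_i(1-q_i)-\bar q_i(1-\bar q_i)}\;\tilde z_i}{1-q_i},
\]
where $\tilde z$ is an independent standard Gaussian vector. Let $y=\tilde x+s$ and
\[
G=2h(y)-2h(s)-\sum_i\Big[q_i\,\E\rho_{s,i}^2+(1-q_i)\,\E\tilde x_i^2+\gamma(q_i)\Big].
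\]
The differentiation rules at the start of the Appendix give
\[
\frac{\partial\,2h(y)}{\partial q_i}
=-\frac{2\E[\tilde x_i\rho_{y,i}]}{1-q_i}+\frac{1-2q_i}{(1-q_i)^2}\,\E\rho_{y,i}^2,
\qquad
\frac{\partial\,\E\tilde x_i^2}{\partial q_i}
=\frac{2\E\tilde x_i^2}{1-q_i}+\frac{1-2q_i}{(1-q_i)^2}.
\]
We have $\E[\rho_{y,i}\rho_{s,i}]=\E\rho_{y,i}^2$, $\E[\tilde x_i\rho_{s,i}]=0$ and
$\gamma'(q)=(2q-1)/(1-q)$. Collecting terms,
\[
\frac{\partial G}{\partial q_i}
=-\E\Big[\Big(\frac{\rho_{y,i}}{1-q_i}+\tilde x_i-\rho_{s,i}\Big)^2\Big]\le0 .
\]
When every $q_i$ equals $q_*$, Lemma \ref{fisher} applied to
$(\tilde x,s)/\sqrt{q_*}$ gives $G\le0$. So $G\le0$ also when $q_i=\bar q_i$ for all
$i$, and there $\tilde x=x$. This is the claim, because
\[
\E[\rho_s\rho_s^T]=I-\E\Cov(v|s),\qquad
\sum_i\gamma(\bar q_i)=\log|I+A|-2\tr Q,\qquad (I-Q)A=Q .
\]

If $A$ is singular, the component of the output in the kernel of $A$ equals that of
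$s$ and is independent of $x$. Condition on it, apply the nonsingular case on the
range of $A$, and average.

\begin{thebibliography}{99}\small
\bibitem{Car} A. B. Carleial, ``A case where interference does not reduce capacity,''
\emph{IEEE Trans. Inf. Theory}, vol. 21, 1975.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the
interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong
interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{VJ} S. Vishwanath and S. A. Jafar, ``On the capacity of vector Gaussian
interference channels,'' \emph{Proc. IEEE Inf. Theory Workshop}, 2004.
\bibitem{SCKP} X. Shang, B. Chen, G. Kramer and H. V. Poor, ``On the capacity of MIMO
interference channels,'' arXiv:0807.1543, 2008.
\bibitem{SCKP10} X. Shang, B. Chen, G. Kramer and H. V. Poor, ``Capacity regions and
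sum-rate capacities of vector Gaussian interference channels,'' \emph{IEEE Trans. Inf.
Theory}, vol. 56, 2010; arXiv:0907.0472.
\bibitem{SP} X. Shang and H. V. Poor, ``Capacity region of vector Gaussian interference
channels with generally strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 58,
2012; numbering as in arXiv:1108.1136.
\bibitem{Wyd} R. Wydaeghe, ``A counterexample to the conjectured optimality of Gaussian
Han--Kobayashi coding,'' arXiv:2612.24778, 2026.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds
for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary
receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{Liu} J. Liu, ``Stability of the Gaussian stationary point in the Han--Kobayashi
region for Z-interference channels,'' arXiv:2209.00163, 2022.
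\bibitem{CNNW} M. H. M. Costa, C. Nair, D. Ng and Y. N. Wang, ``On the structure of certain
non-convex functionals and the Gaussian Z-interference channel,'' \emph{Proc. IEEE ISIT},
2020.
\bibitem{Rot} O. S. Rothaus, ``Logarithmic Sobolev inequalities and the spectrum of
Schr\"odinger operators,'' \emph{J. Funct. Anal.}, vol. 42, 1981.
\bibitem{TJ} S. Tan and S. A. Jafar, ``An exact universal noisy-interference region in
reduced parameters for the two-user Gaussian interference channel,'' arXiv:2612.33640,
2026.
\bibitem{Cos} M. H. M. Costa, ``Noisebergs in Z Gaussian interference channels,''
\emph{Proc. Inf. Theory and Applications Workshop}, 2011.
\bibitem{CN} M. H. M. Costa and C. Nair, ``Gaussian Z-interference channel: Around the
corner,'' \emph{Proc. Inf. Theory and Applications Workshop}, 2016.
\bibitem{CMGE} H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal, ``On the Han--Kobayashi
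region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization
Problems}. Springer, 2000.
\bibitem{Sta} A. J. Stam, ``Some inequalities satisfied by the quantities of information of
Fisher and Shannon,'' \emph{Information and Control}, vol. 2, 1959.
\bibitem{Bla} N. M. Blachman, ``The convolution inequality for entropy powers,'' \emph{IEEE
Trans. Inf. Theory}, vol. 11, 1965.
\bibitem{Vaz} J. L. V\'azquez, ``A strong maximum principle for some quasilinear elliptic
equations,'' \emph{Appl. Math. Optim.}, vol. 12, 1984.
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov
Diffusion Operators}. Springer, 2014.
\end{thebibliography}
\end{document}
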